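# Matching Every Pose with One Bilinear Koopman Model: Sharp Order Limits for Conservative Systems with Constant Inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

A Koopman model is tangent-invariant at a target if it reproduces the plant there to first order. Recent work imposes this property at a few goals with a bilinear model. We ask whether one finite-dimensional bilinear model can match the plant at every rest pose, and to what order. We consider conservative, fully actuated mechanical systems in continuous time and smooth encoders from which the state is recovered linearly. For constant inertia and any number of joints, we prove a limit that holds in every finite latent dimension. Third-order matching on an open set of poses forces the potential to be a polynomial of degree at most three, and fifth-order matching forces the plant to be affine. Both limits are sharp: we construct models of order two for the pendulum and for generic polynomial potentials, and of order four for generic cubic potentials. For one joint with constant inertia, the best order is always $0$, $2$, $4$, or $\infty$, and we determine it for every smooth potential. Eight observables match the pendulum to first order at all angles, whereas no finite number suffices once a torsion spring is added. For rigid arms, first-order matching on an open set of poses requires a constant inertia determinant. The first-order results also hold in discrete time under explicit Euler steps.

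**Keywords:** Koopman operator, bilinear models, tangent invariance, equilibrium manifold

## 1 Introduction

A Koopman model replaces a nonlinear plant by simpler dynamics on a vector of observables. A controller designed on the model runs on the plant, so the two should agree near the target. Abuduweili and Liu (2026) identify first-order agreement, called *tangent invariance*, as a condition under which latent stability implies physical stability. They prove that a model with a linear input and linear state recovery cannot have this property at two equilibria with different controllable linearizations. For several goals they use a bilinear model and check feasibility numerically.

A robot can rest at a continuum of poses, and its next goal may be any of them. Matching at finitely many goals is possible to any order, by keeping one Taylor model per goal. The dimension of that model grows with the number of goals. At the other extreme, an exact bilinear embedding covers all poses, but it exists only under strong conditions (Katayama and Susuki, 2026).

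The pendulum $\ddot q=u-\sin q$ shows that there is room between these extremes. With $v=\dot q$, the eight observables

$$q,\quad v,\quad \sin q,\quad \cos q,\quad v\sin q,\quad v\cos q,\quad \sin^2q,\quad \sin q\cos q$$

carry a bilinear model that is tangent-invariant at every angle (Appendix A). At rest the input equals $\sin q$. Multiplication by the input can therefore replace the higher harmonics that differentiation would otherwise keep producing.

How far can this go? The pendulum can be matched to second order at every angle, but no finite model matches it to third order on any interval of angles. The same limit holds for every conservative, fully actuated system with constant inertia, unless the potential is a polynomial of degree at most three. For cubic potentials the limit is four (Theorem 2). A single construction attains both limits (Theorem 3).

We then ask which plants admit even a first-order model. For one joint with constant inertia we give a complete answer (Theorem 4), summarized in Table 1. For rigid arms, a varying inertia determinant rules out every finite model (Theorem 5).

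**Table 1. Best matching order for $\ddot q=u-g(q)$ on an interval of poses, over all finite latent dimensions.** Order $0$ means that tangent invariance on the whole interval is impossible.

| Restoring force $g$ | Example | Best order |
|---|---|---|
| Affine | Linear spring | $\infty$ |
| Polynomial of degree two | $q+q^2$ | $4$ |
| Polynomial of degree at least three | Duffing oscillator | $2$ |
| Nonconstant Laurent polynomial in one exponential | Pendulum, Morse oscillator | $2$ |
| Any other smooth function | $\sin q+q$ | $0$ |

## 2 Related Work

**Exact embeddings.** Shang et al. (2026) and Heeg and Worthmann (2026) characterize plants with exact linear-input Koopman models. Bilinear models cover more plants (Bruder et al., 2021), and their exact existence has been studied since Lo (1975). Katayama and Susuki (2026) show that an exact bilinear embedding requires the drift and input vector fields to generate a finite-dimensional Lie algebra. Their example excludes a one-joint system with a quadratic force. We use the same classical correspondence between Lie brackets and matrix commutators. Our hypothesis is much weaker than exactness: it concerns finitely many derivatives, and only at rest. We identify the derivative at which the obstruction appears. For the quadratic force it is the fifth.

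**Matching near equilibria.** Truncated Carleman embeddings match a control-affine plant to any order at one equilibrium (Krener, 1975; Brockett, 1976). Approximation along a whole manifold of equilibria is the idea behind pseudolinearization (Reboulet and Champetier, 1984) and its higher-order versions (Xu and Hauser, 1995). Those methods transform the input by feedback, whereas a Koopman model keeps the physical input and enlarges the state. The closest work is Abuduweili and Liu (2026), from which we take tangent invariance, the state-retaining encoder, and the multi-goal question. To our knowledge, neither the order limits nor the constructions below have appeared before.

## 3 Background and Problem Setup

The plant is a conservative, fully actuated mechanical system,

$$\dot q=v,\qquad M(q)\dot v+\gamma(q,v)+g(q)=u,\qquad g=\nabla U. \tag{1}$$

The pose $q$ lies in a nonempty connected open set $Q\subseteq\mathbb R^m$, which may be arbitrarily small. The inertia $M\succ0$ and the potential $U$ are smooth, meaning $C^\infty$, and the Coriolis term $\gamma$ is quadratic in $v$. We write $x=(q,v)$ and $\dot x=f(x,u)$. The *rest points* are $(q,v,u)=(q,0,g(q))$ for $q\in Q$.

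Except in Section 6.2, the inertia is constant, so $\gamma=0$. Replacing $q$ by $M^{1/2}q$ and $u$ by $M^{-1/2}u$ gives

$$\dot q=v,\qquad \dot v=u-g(q). \tag{2}$$

**Bilinear Koopman model.** A *model* consists of a smooth encoder $\Phi$ with values in $\mathbb R^{n_z}$, where $n_z<\infty$, and constant real matrices such that

$$\dot z=A_uz,\qquad A_u=A+\sum_{j=1}^m u_jN_j,\qquad C_q\Phi(q,v)=q,\qquad C_v\Phi(q,v)=v. \tag{3}$$

The encoder need only be defined near $Q\times\{0\}$. One observable may be the constant $1$, so (3) includes a term $Bu$ and an offset. There is no bound on the dimension, the matrices, or the derivatives of the encoder.

### 3.1 One Goal versus Every Goal

The latent error of a model is

$$E(x,u)=D\Phi(x)f(x,u)-A_u\Phi(x).$$

**Definition 1 (Matching order).** A model has *order $r$ on $Q$* if $E$ and its derivatives in $(x,u)$ of order at most $r$ vanish at every rest point. The *best order* $r^\ast$ is the supremum of these $r$ over all models.

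Order zero is always available, with $A=N_j=0$. Order one is tangent invariance at every pose.

**Relation to discrete time.** Take the Euler plant $x^+=x+hf(x,u)$ with $h>0$. Every discrete-time bilinear model can be written as $z^+=(I+hA_u)z$, and its one-step error is

$$\Phi(x+hf)-(I+hA_u)\Phi(x)=hE(x,u)+O(\|f(x,u)\|^2).$$

Since $f$ vanishes at rest, order one is equivalent to the multi-goal fixed-point and matching equations of Abuduweili and Liu (2026), imposed at all poses with the true Jacobians.

## 4 How High Can the Order Be?

A larger dictionary always improves the order at a single equilibrium. On an open set of poses, the improvement stops early.

**Theorem 2 (Order limit).** *Consider the plant (2), with any number of joints and any smooth potential.*

*(a) If a model of order three on $Q$ exists, then $U$ is a polynomial of degree at most three.*

*(b) If a model of order five on $Q$ exists, then $U$ is a polynomial of degree at most two.*

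A potential of degree at most two gives an affine plant, which has an exact model. Thus fifth-order matching is possible only when exact matching is. If $U$ and $\Phi$ are real-analytic, an order excluded by the theorem fails at almost every pose, because the poses where it holds form the zero set of a nonzero analytic function.

The proof is in Appendix B. At orders three and five, the model must reproduce a Lie bracket that moves one rest pose to another. For a polynomial potential of too high a degree, this motion reaches infinity while the encoded state stays bounded. That is impossible when the encoding contains the pose. Potentials that are not polynomials are excluded by a separate growth argument.

## 5 Models That Attain the Limit

Call a polynomial potential *nondegenerate* if the gradient of its highest-degree homogeneous part has no zero in $\mathbb C^m\setminus\{0\}$. This holds for generic coefficients, and always when $m=1$. Call a real function of one variable an *exponential Laurent polynomial* if it is a finite sum $\sum_{j\in\mathbb Z}c_je^{jaq}$ with $a$ real or purely imaginary. Trigonometric polynomials are examples.

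**Theorem 3 (Construction).** *For the plant (2) on $\mathbb R^m$, a model of order $r$ exists in each of the following cases:*

*(a) $r=2$, and $U$ is a nondegenerate polynomial of degree at least three;*

*(b) $r=2$, $m=1$, and $g$ is an exponential Laurent polynomial;*

*(c) $r=4$, and $U$ is a nondegenerate polynomial of degree three.*

*In each case $E(q,v,u)=O(\|v\|^{r+1})$ as $v\to0$, uniformly for $(q,u)$ in bounded sets.*

The last bound does not require the input to be close to the holding input. By Grönwall's inequality, a latent rollout over a fixed time has error $O(\varepsilon^{r+1})$ along every motion with bounded pose and input and with speed at most $\varepsilon\le1$. Models of decoupled joints can be concatenated.

The construction starts from a large space of observables that are polynomials in $v$. Differentiation along the drift leads out of this space. Terms of degree above $r$ in $v$ do not count toward the error, so we are free to choose them. We choose them so that $r$ differentiations lead back into the starting space. The intermediate derivatives complete the dictionary. Appendix C gives the details.

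## 6 Which Plants Admit a Model?

### 6.1 One Joint

**Theorem 4 (Classification).** *For the plant (2) with $m=1$, a model of order one on an interval exists if and only if $g$ is a polynomial or an exponential Laurent polynomial there. The best order is given by Table 1. In particular, $r^\ast\in\{0,2,4,\infty\}$.*

For these plants, first order can always be improved to second order, and third order to fourth. The admissible forces are not closed under addition. Both $q$ and $\sin q$ admit models, while $q+\sin q$ does not.

### 6.2 Arms with Varying Inertia

For a rigid serial arm under gravity, $M$ and $U$ are polynomials in the prismatic coordinates and in the sines and cosines of the revolute coordinates.

In a planar revolute chain, let $\mu_j$ be the first mass moment of link $j$ about joint $j$, with the mass of all later links placed at joint $j+1$. Call the link *balanced* if $\mu_j=0$.

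**Theorem 5 (Obstruction from inertia).** *Let $M$ and $U$ in (1) have the polynomial form above.*

*(a) If a model of order one exists on some open set of poses, then $\det M$ is constant.*

*(b) A planar revolute chain with nonzero link lengths, under uniform gravity, has such a model if and only if every link after the first is balanced.*

In particular, a fully actuated double pendulum with point masses at the ends of its links has no model of order one on any open set of poses.

### 6.3 Discrete Time

The first-order statements above hold for Euler steps by Section 3.1. The next result shows the limits of this correspondence.

**Proposition 6 (Discrete-time bilinear models).** *Consider models $z^+=(\bar A+\sum_ju_j\bar N_j)z$ with a smooth encoder, linear state recovery, and any step $h>0$.*

*(a) For the Euler discretization of (2), second-order matching at a single rest pose $q$ implies $D^2g(q)=0$.*

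*(b) For the pendulum sampled exactly under a zero-order hold, first-order matching on an interval of poses is impossible.*

Hence the best discrete-time order for the Euler pendulum is exactly one, and the eight observables of Appendix A attain it.

Both obstructions come from requiring the one-step map to be affine in the input, a known restriction in discrete time (Iacob et al., 2024). The predictor $z^+=e^{hA_u}z$ avoids them. Its error against the exactly sampled plant is $\int_0^he^{(h-t)A_u}E(x(t),u)\,dt$, so it keeps the order of the continuous-time model. Appendix D contains the proofs for this section.

## 7 Conclusion and Limitations

For the pendulum and for generic polynomial potentials with constant inertia, tangent invariance extends from one target to all poses, and from first to second order, in finite dimension. No finite dictionary reaches third order unless the potential is at most cubic. A varying inertia determinant prevents even first order.

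The results concern exact matching of the latent error, with linear state recovery and no friction. They do not exclude small errors on bounded sets. For several joints we do not classify the potentials that attain the limit.

The constructed models also need not be stabilizable. For the pendulum, the hanging and upright poses share the input $u=0$, so the latent linearization at the hanging pose contains the upright mode outside the tangent space. The stability condition on the complement that Abuduweili and Liu (2026) use for latent LQR is therefore a separate requirement.

## A. An Eight-Observable Model of the Pendulum

Write $s=\sin q$, $c=\cos q$, and $a=u-s$, so that $\dot v=a$. Take

$$(z_1,\dots,z_8)=(q,\ v,\ s,\ c,\ sv,\ cv,\ s^2,\ sc).$$

Along the plant,

$$
\begin{aligned}
\dot z_1&=z_2, & \dot z_5&=uz_3-z_7+[\,cv^2\,],\\
\dot z_2&=u-z_3, & \dot z_6&=uz_4-z_8-[\,sv^2\,],\\
\dot z_3&=z_6, & \dot z_7&=2uz_6-[\,2cva\,],\\
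\dot z_4&=-z_5, & \dot z_8&=z_2-2uz_5+[\,2sva\,].
\end{aligned}
$$

Dropping the bracketed terms gives a model $\dot z=Az+Bu+uNz$. Its error satisfies

$$\|E\|_2=|v|\sqrt{v^2+4a^2}$$

at every state and input. The rest points are given by $v=a=0$, so the model has order one on $\mathbb R$.

## B. Proof of the Order Limit

Write $z(q)=\Phi(q,0)$ and $H=Dg$, and let $L=v\cdot\partial_q-g(q)\cdot\partial_v$ be the drift. The dot product is bilinear, also on $\mathbb C^m$. An *exponential polynomial* is a finite sum $\sum_kp_k(q)e^{k\cdot q}$ with distinct $k\in\mathbb C^m$ and nonzero polynomials $p_k$. The vectors $k$ are its *frequencies*. This representation is unique.

### B.1 Structure of the Encoder at Rest

**Lemma 7.** *Suppose a model of (2) has order one. Then, on $Q$,*

$$A_gz=0,\qquad \partial_{v_j}\Phi(q,0)=N_jz,\qquad \partial_jz=A_gN_jz,\qquad g=-C_vAz, \tag{4}$$

*where $A_g=A_{g(q)}$. If the order is at least two, or if $m=1$, then $\partial_jz=D_jz$ with $D_j=[A,N_j]$. The $D_j$ preserve $Z=\operatorname{span}_{\mathbb C}z(Q)$ and commute on it. Moreover, $z$ and $g$ extend to exponential polynomials on $\mathbb C^m$, and*

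$$z(q+s)=e^{s\cdot D}z(q),\qquad s\cdot D:=\textstyle\sum_js_jD_j|_Z.$$

*Proof.* The first three identities state that $E$, $\partial_{u_j}E$, and $\partial_{v_j}E$ vanish at rest. The second shows that $C_vN_jz$ is the $j$th unit vector. Applying $C_v$ to the first then gives the fourth.

The first and third identities imply

$$\partial_jz=[A_g,N_j]z=D_jz+\sum_lg_l[N_l,N_j]z.$$

The last sum vanishes if $m=1$. It also vanishes at order two, because $N_jN_lz=\partial_{v_l}\partial_{v_j}\Phi(q,0)$ is then symmetric in $j$ and $l$.

Derivatives of $z$ lie in $Z$, and $D_jD_lz=\partial_l\partial_jz$. So the $D_j$ preserve $Z$ and commute on it. Since $Q$ is connected, $z(q)=e^{(q-q^0)\cdot D}z(q^0)$ for any fixed $q^0\in Q$. This is an exponential polynomial, and so is $g=-C_vAz$. ∎

We use these extensions from now on. Analytic identities valid on $Q$, such as $C_qz=q$ and $H=H^{\mathsf T}$, hold on $\mathbb C^m$.

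**Lemma 8.** *Define*

$$\Xi_3=Hg,\qquad \Xi_5=3D^2g[g,g]+H^2g.$$

*If a model of (2) has order $r\in\{3,5\}$, then there are constant matrices $Y_j$ such that*

$$Dz(q)\,\Xi_r(q)=\sum_jg_j(q)\,Y_jz(q)\qquad\text{for all }q\in\mathbb C^m. \tag{5}$$

*Proof.* Fix $q^\ast\in Q$ and put $x^\ast=(q^\ast,0)$ and $e=g(q^\ast)$. Define

$$X_1=e\cdot\partial_v,\qquad X_0=L+X_1,\qquad G_1=\textstyle\sum_je_jN_j,\qquad G_0=A+G_1.$$

Let $\mathfrak m^k$ denote the smooth vector functions whose derivatives of order less than $k$ vanish at $x^\ast$. The field $X_0$ vanishes at $x^\ast$, so it preserves $\mathfrak m^k$. The field $X_1$ maps $\mathfrak m^k$ into $\mathfrak m^{k-1}$. Order $r$ gives

$$X_0\Phi-G_0\Phi\in\mathfrak m^{r+1},\qquad X_1\Phi-G_1\Phi\in\mathfrak m^{r}.$$

Constant matrices commute with differentiation, so induction on $\ell$ yields

$$X_{i_\ell}\cdots X_{i_1}\Phi-G_{i_1}\cdots G_{i_\ell}\Phi\in\mathfrak m^{r+1-k}$$

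whenever exactly $k\le r$ of the indices equal $1$. In particular, the two terms agree at $x^\ast$.

The bracket $\operatorname{ad}_L^rX_1=\operatorname{ad}_{X_0-X_1}^{r-1}[X_0,X_1]$ is a combination of words of length $r+1$, each containing $X_0$. Therefore

$$(\operatorname{ad}_L^rX_1)\Phi(x^\ast)=(-1)^r\sum_je_j(\operatorname{ad}_A^rN_j)\,z(q^\ast). \tag{6}$$

To compute the left side, write $(a,b)$ for the field $a\cdot\partial_q+b\cdot\partial_v$. Then $[L,(a,b)]=(La-b,\ Lb+Ha)$. Starting from $(0,e)$, the first four brackets are

$$(-e,0),\qquad (0,-He),\qquad (He,\,-L(He)),\qquad \bigl(2L(He),\ H^2e-L^2(He)\bigr).$$

The fifth has first component $3L^2(He)-H^2e$, and its second component is odd in $v$. At $v=0$ we have $L(He)=0$ and $L^2(He)=-D^2g[g,e]$. So at $x^\ast$ the third bracket equals $(\Xi_3,0)$ and the fifth equals $(-\Xi_5,0)$.

Equation (6) is now (5) at $q^\ast$, with $Y_j=\pm\operatorname{ad}_A^rN_j$ independent of $q^\ast$. Analytic continuation extends it to $\mathbb C^m$. ∎

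### B.2 Excluding Exponential Terms

**Lemma 9.** *If a model of (2) has order three, then $g$ is a polynomial.*

*Proof.* Suppose $g$ has a nonzero frequency. We choose a direction $\xi$ of fastest growth.

* *Case 1: some frequency has a nonzero real part.* Let $\kappa$ be a real part of largest Euclidean norm, and put $\xi=\kappa$.
* *Case 2: all frequencies are purely imaginary.* Let $i\kappa$ be one of largest norm, and put $\xi=-i\kappa$.

By the Cauchy–Schwarz inequality, each frequency $k$ satisfies $\operatorname{Re}(k\cdot\xi)\le\|\kappa\|^2$. Equality holds exactly when $\operatorname{Re}k=\kappa$ in Case 1, and exactly when $k=i\kappa$ in Case 2. Call these frequencies *dominant*.

*Step 1: pass to a limit.* The translates of $g$ lie in a finite-dimensional space, on which we fix a norm. Let $b(t)$ be the norm of $g(t\xi+\cdot)$. Translation preserves the highest-degree terms of each polynomial coefficient, so $b(t)\ge ce^{t\|\kappa\|^2}$ for some $c>0$. Choose $t_n\to\infty$ such that

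$$\frac{g(t_n\xi+\cdot)}{b(t_n)}\to\hat g\ne0,\qquad \frac{z(t_n\xi)}{\|z(t_n\xi)\|}\to\zeta\in Z\setminus\{0\}.$$

The limit $\hat g$ has only dominant frequencies, and its Jacobian is symmetric.

Evaluate (5) at $t_n\xi+s$ and divide by $b(t_n)^2\|z(t_n\xi)\|$. The right side tends to zero, because it is only linear in $g$. Put $\omega=\hat g\cdot\hat g$, so that $D\hat g\,\hat g=\frac12\nabla\omega$. The limit of the left side gives $(\nabla\omega(s)\cdot D)e^{s\cdot D}\zeta=0$. Since $e^{s\cdot D}$ is invertible and commutes with the $D_j$ on $Z$,

$$(w\cdot D)\zeta=0\qquad\text{for all }w\in T:=\operatorname{span}_{\mathbb C}\{\nabla\omega(s):s\in\mathbb R^m\}. \tag{7}$$

*Step 2: show that $\xi\in T$.* If $\eta$ annihilates $T$, then $\eta\cdot\nabla\omega=0$. Comparing highest-degree terms gives $\eta\cdot k'=0$ for every frequency $k'$ of $\omega$.

In Case 1, $\hat g$ is real and not identically zero on $\mathbb R^m$, so $\omega\ne0$. Every frequency of $\omega$ has real part $2\kappa$. The annihilator of $T$ is spanned by real vectors $\eta$, and each satisfies $\eta\cdot\kappa=0$.

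In Case 2, $\hat g=p(s)e^{i\kappa\cdot s}$ for a vector polynomial $p$. Symmetry of $D\hat g$ forces the highest-degree part of $p$ to be $\kappa$ times a nonzero scalar polynomial. Hence $p\cdot p\ne0$, and $\omega$ has the single frequency $2i\kappa$. Again $\eta\cdot\kappa=0$.

In both cases $\kappa\in T$, so (7) gives $(\xi\cdot D)\zeta=0$.

*Step 3: obtain a contradiction.* We have $g(t\xi+s)=-C_vAe^{s\cdot D}z(t\xi)$, so $b(t)\le C\|z(t\xi)\|$. Thus $z(t\xi)=e^{t\xi\cdot D}z(0)$ grows exponentially. Its spectral projection onto the generalized kernel of $\xi\cdot D$ grows at most polynomially, so that projection of $\zeta$ is zero. But $\zeta$ lies in the kernel by Step 2. Hence $\zeta=0$, a contradiction. ∎

### B.3 Bounding the Degree

We use the following form of the stable manifold theorem (Kelley, 1967). At an equilibrium of a smooth vector field, there is a local forward-invariant manifold tangent to the stable subspace of the linearization, and solutions on it converge to the equilibrium. The equilibrium need not be hyperbolic.

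*Proof of Theorem 2.* Let the model have order $r\in\{3,5\}$. By Lemma 9, $g$ is a polynomial, say of degree $p$. Suppose that $r=3$ and $p\ge3$, or that $r=5$ and $p\ge2$. The field $\Xi=\Xi_r$ has degree at most $d$, where $d=2p-1$ for $r=3$ and $d=3p-2$ for $r=5$. In both cases $d\ge p+2$.

Let $U_{p+1}$ be the highest-degree part of $U$, and put $g_p=\nabla U_{p+1}$. Choose $\xi$ maximizing $|U_{p+1}|$ on the real unit sphere. Then $g_p(\xi)=\tau\xi$ with $\tau=(p+1)U_{p+1}(\xi)\ne0$. By homogeneity,

$$Dg_p(\xi)\xi=p\tau\xi,\qquad D^2g_p(\xi)[\xi,\xi]=p(p-1)\tau\xi.$$

So the degree-$d$ part of $\Xi$ takes the value $c\xi$ at $\xi$, where $c=p\tau^2$ for $r=3$ and $c=(4p^2-3p)\tau^3$ for $r=5$. Changing the signs of $\Xi$ and the $Y_j$ if necessary, we may assume $c>0$.

Use Poincaré's coordinates at infinity, $q=(\xi+y)/\rho$ with $y\perp\xi$ and $\rho>0$. The function $P(y,\rho)=\rho^d\,\Xi((\xi+y)/\rho)$ is a polynomial with $P(0,0)=c\xi$. The equation $\dot q=\rho^{d-1}\Xi(q)$ becomes

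$$\dot\rho=-\rho\,(\xi\cdot P),\qquad \dot y=P-(\xi\cdot P)(\xi+y).$$

This polynomial system has an equilibrium at the origin. The functional $\rho$ is a left eigenvector of its linearization with eigenvalue $-c<0$, so it is not identically zero on the stable subspace. The stable manifold therefore contains a solution with $\rho>0$ that converges to the origin. Along it $\dot\rho=-(c+o(1))\rho$. Thus $\rho$ is integrable in time and $\|q\|\to\infty$.

On this solution $\|g(q)\|\le C\rho^{-p}$ for large times. By (5),

$$\Bigl\|\frac{d}{dt}z(q)\Bigr\|\le C'\rho^{d-1-p}\|z(q)\|\le C'\rho\,\|z(q)\|.$$

Grönwall's inequality shows that $z(q)$ stays bounded. This contradicts $C_qz(q)=q$. ∎

## C. Proof of the Construction

### C.1 A Filtration Adapted to the Force

In case (b) we may assume that $g$ is not constant, since otherwise the plant is affine. In all three cases there are integers $p>\alpha\ge0$ and finite-dimensional spaces $\mathcal O_0\subseteq\mathcal O_1\subseteq\cdots$ of real functions of $q$, with $1\in\mathcal O_0$, such that

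$$\partial_j\mathcal O_d\subseteq\mathcal O_{d-\alpha},\qquad g_j\mathcal O_d\subseteq\mathcal O_{d+p}, \tag{8}$$

$$\mathcal O_d=\mathcal O_{d-1}+\sum_jg_j\mathcal O_{d-p}\qquad\text{for all large }d. \tag{9}$$

Here $\mathcal O_d=\{0\}$ for $d<0$.

**Polynomial potentials.** Let $\mathcal O_d$ be the polynomials of degree at most $d$, and put $p=\deg U-1$ and $\alpha=1$. By nondegeneracy and Hilbert's Nullstellensatz, the degree-$p$ parts of the $g_j$ generate all homogeneous polynomials of large degree. This gives (9).

**Exponential Laurent polynomials.** Let $[-n_-,n_+]$ be the smallest interval containing $0$ and all indices $j$ that occur in $g$. Put $n=n_-+n_+$. Let $\mathcal O_d$ consist of the real-valued combinations of $e^{jaq}$ with $-dn_-\le j\le dn_+$, and put $p=1$ and $\alpha=0$. When $a$ is imaginary, $n_-=n_+$ because $g$ is real. In either case $\dim\mathcal O_d=dn+1$.

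For $d\ge1$, comparing extreme indices gives $\mathcal O_d\cap g\mathcal O_d=g\mathcal O_{d-1}$. Hence $\mathcal O_d+g\mathcal O_d$ has dimension $(d+1)n+1$ and equals $\mathcal O_{d+1}$. This gives (9).

**Weights.** Put $\nu=p+\alpha$ and $\lambda=p-\alpha$. Define the finite-dimensional spaces

$$F_w=\operatorname{span}\{c(q)v^\beta:\ c\in\mathcal O_d,\ 2d+\nu|\beta|\le w\}.$$

Let $F_w^{\rm even}$ and $F_w^{\rm odd}$ be the parts of $F_w$ that are even and odd in $v$. Write $L=\delta-\iota$, where $\delta=v\cdot\partial_q$ and $\iota=g\cdot\partial_v$. By (8),

$$\delta F_w\subseteq F_{w+\lambda},\qquad \iota F_w\subseteq F_{w+\lambda},\qquad \partial_{v_j}F_w\subseteq F_{w-\nu}.$$

Each of these operators reverses parity in $v$. In all three cases of Theorem 3, $r$ is even and

$$(r-1)\lambda\le\nu. \tag{10}$$

For $r=2$ this follows from $\alpha\ge0$. For $r=4$ and a cubic potential, $\lambda=1$ and $\nu=3$.

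We write $\phi\equiv\psi$ when $\phi-\psi$ has only terms of degree at least $r+1$ in $v$.

### C.2 Returning to Bounded Weight

**Lemma 10.** *For each $j\ge0$ there is a constant $w_j$ with the following property. Every $\phi\in F_w$ that is homogeneous of degree $j$ in $v$ can be written as $\phi=\iota\psi+\phi'$, with $\psi\in F_{w-\lambda}$ and $\phi'\in F_{w_j}$ homogeneous of degrees $j+1$ and $j$. The constant does not depend on $w$.*

*Proof.* We first recall a classical fact about polarization. Consider polynomials in $(y,v)\in\mathbb R^m\times\mathbb R^m$, with the inner product in which multiplication by a variable is adjoint to differentiation in that variable. The operator $S=y\cdot\partial_v$ has adjoint $S^\ast=v\cdot\partial_y$, and

$$S^\ast S-SS^\ast=v\cdot\partial_v-y\cdot\partial_y.$$

On polynomials of bidegree $(j,j+1)$ the right side is the identity, so $S$ is injective there. By equality of dimensions, $S$ maps them onto the polynomials of bidegree $(j+1,j)$.

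Now suppose the coefficients of $\phi$ lie in $\mathcal O_d$, with $d$ large. Apply (9) a total of $j+1$ times. Modulo terms with coefficients in $\mathcal O_{d-1}$, this writes $\phi$ as a sum of terms $c(q)P(g(q),v)$, with $c\in\mathcal O_{d-(j+1)p}$ and $P$ of bidegree $(j+1,j)$. Writing $P=SR$ gives

$$c\,P(g,v)=\iota\bigl(c\,R(g,v)\bigr).$$

The function $c\,R(g,v)$ has degree $j+1$ in $v$ and coefficients in $\mathcal O_{d-p}$. Repeat this step until the coefficients of the remainder lie in a fixed space $\mathcal O_{d_j}$.

We may start with $2d+\nu j\le w$. Then $2(d-p)+\nu(j+1)\le w-\lambda$, which gives the bound on $\psi$. ∎

**Lemma 11.** *There is a constant $w_\ast$ such that, for every $w$ and every $\phi\in F_w^{\rm odd}$, some $\tilde\phi\in F_w^{\rm odd}$ and $\chi\in F_{w_\ast}^{\rm odd}$ satisfy*

$$\tilde\phi\equiv\phi,\qquad L^r\tilde\phi\equiv\chi.$$

*Proof.* Start with $\tilde\phi=\phi$ and treat $j=1,3,\dots,r-1$ in increasing order. The part of $L^r\tilde\phi$ of degree $j$ in $v$ lies in $F_{w+r\lambda}$. Applying Lemma 10 a total of $r$ times writes this part as $\iota^r\psi+\chi_j$. Here $\psi\in F_w$ has degree $j+r$, and the weight of $\chi_j$ is bounded independently of $w$.

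Replace $\tilde\phi$ by $\tilde\phi-\psi$. The degree $j+r$ is odd and exceeds $r$, so $\tilde\phi$ remains odd and congruent to $\phi$. Since $r$ is even, $L^r\psi$ equals $\iota^r\psi$ plus terms of degree at least $j+2$. The degree-$j$ part of $L^r\tilde\phi$ thus becomes $\chi_j$, and the lower-degree parts are unchanged.

Finally, $L^r\tilde\phi$ is odd, so it has no other parts of degree at most $r$. Take $\chi=\sum_j\chi_j$. ∎

### C.3 Closing the Dictionary

*Proof of Theorem 3.* Fix $w\ge\max\{w_\ast,\,2p+\lambda\}$. Let $\Phi$ list the following observables:

1. the coordinates of $q$ and $v$;
2. a basis of $F_{w-\lambda}^{\rm even}$;
3. the functions $\tilde\phi,L\tilde\phi,\dots,L^{r-1}\tilde\phi$ from Lemma 11, for each $\phi$ in a basis of $F_w^{\rm odd}$.

Call a function *represented* if it is congruent to a linear combination of these observables. All elements of $F_{w-\lambda}^{\rm even}$ and of $F_w^{\rm odd}$ are represented. We check that $L\psi$ and $\partial_{v_j}\psi$ are represented for each listed observable $\psi$.

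For the first group, these derivatives are $0$, $1$, a coordinate of $v$, or a component of $-g$. The constants and the components of $g$ lie in $F^{\rm even}_{w-\lambda}$.

For the second group, the derivatives lie in $F_w^{\rm odd}$.

For the third group, $L$ maps each function to the next one in its list. It maps the last one to $L^r\tilde\phi$, which is represented by Lemma 11. The function $\partial_{v_j}L^i\tilde\phi$ has weight at most $w+i\lambda-\nu$. If $i$ is odd, this function is odd and $i\le r-1$, so (10) places it in $F_w^{\rm odd}$. If $i$ is even, the function is even and $i\le r-2$, so (10) places it in $F_{w-\lambda}^{\rm even}$.

There are therefore constant matrices with $L\Phi\equiv A\Phi$ and $\partial_{v_j}\Phi\equiv N_j\Phi$. The error

$$E=(L\Phi-A\Phi)+\sum_ju_j(\partial_{v_j}\Phi-N_j\Phi)$$

is a polynomial in $v$ with smooth coefficients and no terms of degree at most $r$. ∎

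## D. Proofs of the Results in Section 6

*Proof of Theorem 4.* Suppose a model of order one exists, and write $N=N_1$. By Lemma 7, $g=\sum_kp_k(q)e^{kq}$ is an exponential polynomial. Assume it has a frequency $k_0\ne0$, since otherwise it is a polynomial.

Differentiating $A_gz=0$ gives $A_gz'=-g'Nz$. Together with $z'=A_gNz$, this yields $(A_g^2+g'I)Nz=0$. Since $C_vNz=1$, the vector $Nz$ is nonzero, and

$$\det\bigl(g'I+(A+gN)^2\bigr)=0.$$

This relation is monic in $g'$, so $g'$ is algebraic over $\mathbb C(g)$. What remains is an elementary case of the classical Briot–Bouquet theory of such equations, and we give the argument directly.

The field $\mathbb K=\mathbb C(g,g')$ of meromorphic functions has transcendence degree one. Differentiating the minimal equation of $g'$ shows that $g''\in\mathbb K$, so $\mathbb K$ is closed under differentiation. Applying constant-coefficient differential operators to $g$ then shows that $e^{kq}\in\mathbb K$ for every frequency $k$. If some $p_k$ is not constant, it also shows that $qe^{kq}\in\mathbb K$, and hence $q\in\mathbb K$.

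The functions $q^ne^{kq}$, for distinct pairs $(n,k)$, are linearly independent. Therefore $q$ and $e^{k_0q}$ are algebraically independent, and so are $e^{kq}$ and $e^{k_0q}$ when $k/k_0\notin\mathbb Q$. It follows that every $p_k$ is constant and every frequency is a rational multiple of $k_0$. Since $g$ is real, $\bar k_0$ is a frequency, so $\bar k_0=\pm k_0$. Thus $g$ is an exponential Laurent polynomial.

This proves necessity and the last row of Table 1. An affine force has the exact model $\Phi=(1,q,v)$. For the other rows, Theorem 3 gives the lower bounds on $r^\ast$ and Theorem 2 gives the upper bounds. ∎

*Proof of Theorem 5.* (a) Write $z(q)=\Phi(q,0)$, $W(q)=\partial_v\Phi(q,0)$, and $\mathcal N(q)=[N_1z\ \cdots\ N_mz]$. The Coriolis term has no first-order part at rest. The conditions $\partial_uE=0$ and $\partial_vE=0$ therefore read $W=\mathcal NM$ and $Dz=A_gW$. Hence

$$\partial_lz=\Bigl(\sum_jM_{jl}(q)\,A_{g(q)}N_j\Bigr)z.$$

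The coefficients of this linear system are entire functions of $q$. Fix $q^0\in Q$ and integrate the system along the segment from $q^0$ to $q\in\mathbb C^m$. The endpoint value is entire in $q$, and it agrees with $z$ for real $q$ near $q^0$.

The identity $C_vW=I$ now extends to

$$C_v\,\mathcal N(q)M(q)=I\qquad\text{on }\mathbb C^m.$$

So $\det M$ has no complex zeros. It is a polynomial in the prismatic coordinates and a Laurent polynomial in the exponentials $e^{iq_j}$ of the revolute ones. By the Nullstellensatz it is a unit of that ring, so it has the form $ce^{ik\cdot q}$ with $k$ an integer vector. Since it is real and nonzero on $Q$, we must have $k=0$.

(b) Use the absolute link angles $\theta_j$. This is an invertible linear change of the pose and of the input. Let $l_i>0$ be the distance from joint $i$ to joint $i+1$, and regard $\mu_j$ as a complex number in the frame of link $j$. A point $\zeta$ of that link has position $\sum_{i<j}l_ie^{\mathrm i\theta_i}+\zeta e^{\mathrm i\theta_j}$. Summing the kinetic and potential energies shows that the diagonal of $M$ is constant and that

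$$M_{ij}=l_i\operatorname{Re}\bigl(\mu_je^{\mathrm i(\theta_j-\theta_i)}\bigr)\quad(i<j),\qquad U=g_0\sum_j\operatorname{Im}\bigl(\mu_je^{\mathrm i\theta_j}\bigr),$$

where $g_0\ge0$ is the in-plane gravitational acceleration.

If $\mu_j=0$ for all $j\ge2$, the joints decouple. The first is a pendulum or a double integrator, and the others are double integrators. Theorem 3(b) and concatenation give a model.

Otherwise, let $j\ge2$ be the largest index with $\mu_j\ne0$. Then $M$ is the direct sum of its leading $j\times j$ block and a constant diagonal matrix. Set $\theta_1=\dots=\theta_{j-1}=0$. Let $M'\succ0$ be the leading block of size $j-1$, and put $l=(l_1,\dots,l_{j-1})$. The determinant of the $j\times j$ block is

$$\det M'\,\Bigl(M_{jj}-\bigl(l^{\mathsf T}M'^{-1}l\bigr)\bigl(\operatorname{Re}(\mu_je^{\mathrm i\theta_j})\bigr)^2\Bigr).$$

This varies with $\theta_j$, so part (a) excludes a model. ∎

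*Proof of Proposition 6.* (a) Start at $(q,0)$ and apply the inputs $g(q)+\varepsilon e$, $g(q)$, $g(q)$, where $e\in\mathbb R^m$. After three Euler steps the velocity is

$$h\varepsilon e-h\bigl(g(q+h^2\varepsilon e)-g(q)\bigr).$$

Second-order matching makes each one-step error $O(\varepsilon^3)$, so the latent rollout predicts this velocity up to $O(\varepsilon^3)$. The rollout is affine in $\varepsilon$. Hence $D^2g(q)[e,e]=0$ for every $e$.

(b) The sampled plant at pose $q$ has eigenvalues $e^{\pm hw}$, where $w^2=-\cos q$. The encoder Jacobian is injective, so first-order matching makes both of them eigenvalues of $\bar A+\bar N\sin q$.

Put $\chi_\pm=\det(e^{\pm hw}I-\bar A-\bar N\sin q)$. The sum and the product of $\chi_+$ and $\chi_-$ are even in $w$, so they are entire functions of $q$. They vanish on an interval and therefore everywhere. At $q=\pi+it$ with $t>0$, this gives

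$$e^{h\sqrt{\cosh t}}\le\|\bar A\|+\|\bar N\|\sinh t,$$

which fails for large $t$. ∎
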